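# Noncomputable limits of ergodic primal sequences in dual subgradient schemes for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averages of the subproblem solutions in a dual subgradient scheme are known to approach the primal solution set. We ask which point they approach, for step lengths $a(b+t)^{-\gamma}$ with $0<\gamma\le1$, power weights, and extreme subproblem solutions.

We construct one rational linear program, with three variables and two relaxed constraints, whose solution set contains a unit segment with the following property. For rational parameters and lexicographic tie-breaking, the points of the segment that are limits from rational starting points are exactly the limit-computable ones. Deciding whether the averages converge is $\Pi^0_3$-complete.

With seven relaxed constraints and a zero objective, the dependence on the starting point disappears. On one such program the averages converge to the same noncomputable point from every starting point. On another they converge from none. For specially chosen starting points and tie-breaking, the first construction carries over to route flows under road pricing. All the programs are degenerate, and exact arithmetic is assumed.

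**Key words.** linear programming – Lagrangean relaxation – subgradient optimization – ergodic convergence – computability – road pricing

## 1. Introduction

A dual subgradient scheme recovers primal solutions cheaply if its subproblem solutions are averaged. Larsson, Patriksson and Strömberg [9, Theorems 1 and 2] establish this for convex programs, in the sense that the distance from the averages to the solution set tends to zero. When that set is not a singleton, as is usual for route flows in their traffic model, one would like to know whether the averages converge and to which solution. We give examples that limit any such improvement, already for linear programs with rational data.

### 1.1. Earlier work

*Theme 1 (Convergence to the solution set).* Averaging for linear programs goes back to Shor [16] and was developed by Larsson and Liu [8] and Sherali and Choi [15]. Gustavsson et al. [5] treat convex programs with more general weights, including weights that favour late iterations. Nedić and Ozdaglar [14] give error bounds for constant steps, and Supittayapornpong et al. [18] improve these for locally polyhedral dual functions. These results control infeasibility and objective value, but do not identify a limit.

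*Theme 2 (Predicting an algorithm).* Frank–Wolfe iterates need not converge (Bolte et al. [2]). Finding the solution returned by Dantzig's simplex rule is PSPACE-complete (Fearnley and Savani [4]). Continuous-time replicator dynamics can simulate Turing machines in high dimension (Andrade et al. [1]). Lee et al. [10] prove noncomputability results for linear programs with real coefficients. In our programs an optimal solution is easy to compute, and the difficulty lies in the choice made by the scheme.

*Theme 3 (Computation in dynamical systems).* Piecewise affine maps of the plane can simulate Turing machines (Moore [13], Koiran et al. [7]). Ergodic averages can converge at a noncomputable rate (V'yugin [19]). Hellouin de Menibus and Sablik [6] characterize the limit measures of cellular automata by computability conditions. From them we take the idea of letting a slow computation control a much longer output phase. We also use the prime-power coding of counters due to Minsky [12] and Conway [3].

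These simulations choose the dynamics freely. A subgradient step is a translation selected by minimizing a linear function, so they do not apply directly.

### 1.2. Motivation and outline

With a constant rational step length, a rational starting point and a fixed tie-breaking rule, a bounded run on a rational linear program is eventually periodic. Decreasing step lengths change this. A cycle of subgradients with sum zero leaves a small residue in the multipliers, and we show that these residues can serve as an unbounded memory.

Section 2 fixes notation and treats one relaxed constraint. Section 3 contains the main results: Theorem 1 for two relaxed constraints, and Theorem 2 for arbitrary starting points. Section 4 treats traffic assignment, and Section 5 concludes.

## 2. Preliminaries

### 2.1. The dual scheme

Let $X$ be the convex hull of finitely many rational points. Let $f$ and $\mathbf h=(h_1,\dots,h_m)$ be affine with rational coefficients. Consider the program

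$$\min\{f(\mathbf x)\mid \mathbf h(\mathbf x)\le\mathbf 0,\ \mathbf x\in X\},\tag{1}$$

with solution set $X^*$. The Slater condition holds if $\mathbf h(\mathbf x)<\mathbf 0$ for some $\mathbf x\in X$. Let $\theta(\mathbf u)$ and $X(\mathbf u)$ be the value and the solution set of the subproblem $\min_{\mathbf x\in X}f(\mathbf x)+\mathbf u^T\mathbf h(\mathbf x)$. Let $U^*$ be the set of maximizers of $\theta$ over $\mathbf u\ge\mathbf 0$.

A *run* starts at some $\mathbf u^0\ge\mathbf 0$ and satisfies

$$\mathbf x^t\text{ is a vertex of }X(\mathbf u^t),\qquad \mathbf u^{t+1}=[\mathbf u^t+\alpha_t\mathbf h(\mathbf x^t)]_+,\tag{2}$$

$$\alpha_t=a(b+t)^{-\gamma},\qquad a,b>0,\quad 0<\gamma\le1.\tag{3}$$

Its *ergodic sequences* are

$$\bar{\mathbf x}^t=W_t^{-1}\sum_{s<t}w_s\mathbf x^s,\qquad W_t=\sum_{s<t}w_s,\qquad w_s=(b'+s)^\kappa,\quad b'>0,\ \kappa\ge-1.\tag{4}$$

The weights in [9, Theorem 1] correspond to $b'=b$ and $\kappa=-\gamma$, and those in [9, Theorem 2] to $\kappa=0$.

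**Lemma 1 (Power weights).** *If $\mathbf S_t=\sum_{s<t}\boldsymbol\epsilon^s=o(t)$, then $W_t^{-1}\sum_{s<t}w_s\boldsymbol\epsilon^s\to\mathbf 0$.*

*Proof.* The weighted sum equals $w_{t-1}\mathbf S_t-\sum_{s=1}^{t-1}(w_s-w_{s-1})\mathbf S_s$. Now use $tw_{t-1}=O(W_t)$, $s|w_s-w_{s-1}|=O(w_s)$ and $W_t\to\infty$. □

**Proposition 1 (One relaxed constraint).** *Let $m=1$ and $U^*=\{u^*\}$ with $u^*>0$. For all runs in which every subproblem has a unique solution, the sequences (4) converge to one and the same rational point.*

*Proof.* The function $\theta$ has a kink at $u^*$, so $u^t\ne u^*$. Before projection, each step is directed towards $u^*$ and has length between two fixed positive multiples of $\alpha_t$. Hence $u^t\to u^*$.

Eventually the projection is inactive and $\mathbf x^t\in\{\mathbf x^-,\mathbf x^+\}$, where these vertices correspond to the two linear pieces of $\theta$ next to $u^*$. Summation by parts in $\sum(u^{s+1}-u^s)/\alpha_s$ gives $\sum_{s<t}h(\mathbf x^s)=o(1/\alpha_t)=o(t)$. By Lemma 1, $\bar{\mathbf x}^t$ converges to the unique point of $[\mathbf x^-,\mathbf x^+]$ at which $h=0$. □

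### 2.2. Computable sequences and counter programs

A *target sequence* is a computable sequence $\rho=(\rho_1,\rho_2,\dots)$ of rationals in $[0,1]$. An *index* $e$ of $\rho$ is the number of a Turing machine that computes it. We write

$$I_\rho=[\liminf\rho_k,\ \limsup\rho_k].$$

A number in $[0,1]$ is *limit-computable* if it is the limit of a target sequence. It need not be computable: an example is $\sum_{i\in\mathcal H}4^{-i-1}$, where $\mathcal H$ is the halting set. A set is $\Pi^0_3$ if it is defined by a decidable relation preceded by quantifiers $\forall\exists\forall$; see [17].

A *counter program* has finitely many counters with values in $\mathbb N$. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Such programs compute all computable functions [12].

## 3. Limits of ergodic sequences

### 3.1. An automaton with drifting registers

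An *automaton* has finitely many nodes and two real registers $\mathbf r=(r_1,r_2)$. Node $q$ tests register $i(q)$ and has two outgoing transitions, $(q,+)$ and $(q,-)$. Each transition $\sigma$ has a successor node, an increment $\mathbf d_\sigma\in\mathbb Z^2$ and a label $\omega_\sigma\in\{0,1\}$.

Fix $\mu\in(1,2]$ and $C>0$. A *trajectory* makes one transition at each of the times $n=n_0,n_0+1,\dots$, where $n_0>0$ is real. It takes $(q,+)$ if the tested register is positive, $(q,-)$ if it is negative, and either one if it is zero. Its registers satisfy

$$\left\|\mathbf r_{n+1}-\mathbf r_n-\mathbf d_\sigma-\frac\mu n\mathbf r_n\right\|_\infty\le\frac Cn.\tag{5}$$

Any finite sequence obeying these rules extends to a trajectory. Bounds proved for trajectories therefore apply to finite sequences too, which justifies the inductions below.

A *$(\lambda_1,\lambda_2)$-drain* repeatedly tests one register. At each outcome $+$ it subtracts $\lambda_1$ from that register and adds $\lambda_2$ to the other. It exits at the first outcome $-$.

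**Lemma 2 (Drains).** *Fix $A$ and $D$, and let $1\le\lambda_1,\lambda_2\le D$. Suppose that a drain starts at time $n$ with tested value $s\in[1,A\sqrt n]$ and other value $s'$, where $|s'|\le D+1$. Let $J$ be its number of outcomes $+$. Then, for some $\vartheta\in[0,\lambda_1]$,*

$$\lambda_1J=s+\frac{\mu s^2}{2\lambda_1n}+\vartheta+o(1).$$

*Apart from any increment on the exit transition, the final values are*

$$-\vartheta+o(1)\qquad\text{and}\qquad s'+\lambda_2J+\frac{\mu\lambda_2s^2}{2\lambda_1^2n}+o(1).$$

*The error terms tend to zero uniformly as $n\to\infty$.*

*Proof.* During the first $2A\sqrt n$ transitions the registers are $O(\sqrt n)$, so the drift and error terms in (5) sum to $O(1)$. After $j$ outcomes $+$, the registers are therefore $s-\lambda_1j+O(1)$ and $\lambda_2j+O(1)$. Thus $J=s/\lambda_1+O(1)$.

Substituting these values into the drift terms and summing gives the two quadratic terms, with error $O(n^{-1/2})$. At the exit test, the tested value lies in $[-\lambda_1-o(1),0]$. □

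A stored integer $N$ is thus disturbed by an amount of order $N^2/n$. The next construction rounds this disturbance away, and also uses it to measure the time.

**Proposition 2 (A universal automaton).** *There exist an automaton with a node $q_0$, positive integers $K,B,D$, a number $\chi>0$, and probability vectors $\mathbf F^0,\mathbf F^1$ on the transitions, with the following properties. Each $\mathbf F^\omega$ is a nonnegative combination of cycles that avoid $q_0$ and carry only the label $\omega$.*

*Given an index $e$ of a target sequence $\rho$, call a trajectory* ready *when it is at $q_0$ with $|r_1-K7^e|\le B$ and $|r_2|\le D+1$. There is a $\Lambda=\Lambda(\mu,C)$ such that the following holds for a trajectory that is ready at a time $n\ge\Lambda^{e+1}$.*

*(a) It returns to $q_0$ within $O(\sqrt n\log n)$ transitions and is ready at its first return. Meanwhile the registers are $O(\sqrt n)$. The constants do not depend on $e$. We call this stretch a* pass*.*

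*(b) For fixed $e$ and $n\to\infty$, the relative frequencies of the transitions in the pass are*

$$(1-\rho_{k(\ell)})\mathbf F^0+\rho_{k(\ell)}\mathbf F^1+o(1),\qquad \ell=\chi\log n+O(1).$$

*Here $k(\cdot)$ is an integer function that depends only on $e$ and tends to infinity. Every large $k$ is its value throughout an interval $[\ell_k,\ell_k^2)$ with $\ell_k\to\infty$.*

*Proof.* **The counter program.** Put $\chi_j=3^j2^{-\lceil j\log_23\rceil}\in(\tfrac12,1]$. For $0\le j<k$, let $\omega_{kj}=1$ if $\sum_{i\le j}\chi_i\le\rho_k\sum_{i<k}\chi_i$, and let $\omega_{kj}=0$ otherwise. Then

$$\left|\frac{\sum_{j<k}\omega_{kj}\chi_j}{\sum_{j<k}\chi_j}-\rho_k\right|\le\frac2k.\tag{6}$$

Let $\mathcal E$ be a counter program that, on input $e$, lists the tuples $(k,j,\lceil j\log_23\rceil,\omega_{kj})$ in lexicographic order, using output counters that are initially zero. Let $k(\ell)$ be the number of values of $k$ that it completes within $\lfloor\log_2\log_2\ell\rfloor$ instructions. An instruction completes at most one value, so $k(\cdot)$ has the properties stated in (b).

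The main program has counters $C_2,C_3,C_5,C_7$, some scratch counters indexed by further primes, and a counter $C_P$. The prime $P$ is chosen below. The program may also use a *probe*, an instruction that changes no counter and branches on an alarm signal defined later.

A pass starts with $C_7=e$ and all other counters zero. It begins and ends with a dummy zero test, and in between it does the following.

1. Increment $C_2$ and $C_P$, and probe. Repeat until the probe gives an alarm, and let $\ell$ be the number of repetitions. Move the contents of $C_P$ to $C_5$.
2. For $j=0,\dots,k(\ell)-1$, with $j$ held in $C_3$, set $C_2=\ell-\lceil j\log_23\rceil$, find $\omega=\omega_{k(\ell),j}$, and clear the scratch counters. Then perform a *pulse*: move $C_5$ to $C_P$ and back. The program contains two copies of the pulse, and it uses copy $\omega$.
3. Clear all counters except $C_7$.

Contents are moved one unit at a time, decrementing first.

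Suppose that $\ell\ge e+2$. Each stretch of Steps 2 and 3 outside the pulses then needs only $O(\ell)$ instructions, with an absolute constant. Indeed, copying counters and taking logarithms by repeated halving cost $O(\ell)$, and running $\mathcal E$ under a countdown costs a polynomial in $\log\log\ell$.

Define the *code* of the counters as $c=\prod_pp^{C_p}$. In the stretches just considered $C_P=0$, so $c\le R^\ell$ for a constant $R$ independent of $e$ and $P$. Choose $P$ larger than $R$ and the other primes.

The code at the last probe is $M=(2P)^\ell7^e$. Pulse $j$ peaks at the code $\chi_jM$. Hence no code in the pass exceeds $M$.

**The automaton.** Let $D$ be the product of the primes used, and put

$$B=4D^3,\qquad Z=7B(2P)^2,\qquad K=2(B+2)(1+Z)+1.$$

Each instruction is executed by a *round* of two drains, and each instruction has its own entry node. The node $q_0$ is the entry node of the first instruction.

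The first drain is a $(1,1)$-drain of $r_1$, which counts $J$ modulo $KD$ along a cycle of nodes. Write $J=Kc'+\Delta$ with $|\Delta|<K/2$. The count determines $\Delta$ and $c'\bmod D$. The exit transition adds $-\Delta$ to $r_2$. Zero tests are answered from $c'\bmod D$, and a probe gives an alarm exactly when $\Delta>2(B+2)$.

The instruction and its branch determine a factor $\lambda_2/\lambda_1\in\{p/1,\,1/p,\,1/1\}$ by which the code changes. The second drain is a $(\lambda_1,\lambda_2)$-drain of $r_2$, at a single node belonging to this instruction and branch. Transitions belonging to copy 1 of the pulse have label 1, and all others have label 0.

**Correctness of a round.** Consider a round that starts at time $n$ with code $c$. Put $N=Kc$, $z=N^2/n$ and $E=r_1-N$. We claim that the conditions

$$-B\le E\le B(1+z),\qquad |r_2|\le D+1\tag{7}$$

pass to the next round, provided that $z\le Z$ and $n$ exceeds a constant.

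Lemma 2 gives $J-N=E+\mu z/2+\vartheta+o(1)$. Therefore

$$z/2-B-1\le J-N\le(B+2)(1+z)<K/2.$$

It follows that $c'=c$ and $\Delta=J-N$. Moreover,

$$z\le1\ \Longrightarrow\ \text{no alarm}\ \Longrightarrow\ z\le7B.\tag{8}$$

After the first drain, $|r_1|\le2$ and $r_2=N+E'$ with $-D-2\le E'\le D+2+z$. By Lemma 2 again, the second drain leaves $|r_2|\le D+1$ and the new error

$$E^+=r_1+\frac{\lambda_2}{\lambda_1}(E'+\vartheta)+\frac{\mu\lambda_2}{\lambda_1^2}z+o(1)\in[-3D^2,\ 3D^2+3Dz],$$

where $r_1$ is the value between the drains. The next value $z^+$ satisfies $z\le(1+o(1))D^2z^+$. Hence (7) is preserved. If $z\le1$, then even $|E^+|\le B$. The two drains take $Kc+O(1)$ and $Kc/\lambda_1+O(1)$ transitions.

**Correctness of a pass.** Take $\Lambda\ge K^2(14P)^4$, and large enough for the preceding estimates. By (8), the first $e+2$ probes give no alarm.

After a probe without alarm, the code grows by at most the factor $2P$ up to the next probe. After the alarm, no code exceeds $M$. Thus $z\le Z$ throughout, and every round is correct.

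The time spent up to a probe with code $c$ is $O(c)$. So (8) shows that Step 1 ends, with $M$ between two fixed positive multiples of $\sqrt n$. This gives $\ell=\chi\log n+O(1)$ for fixed $e$, where $\chi=1/(2\log2P)$.

Step 1 and each pulse take $O(M)$ transitions. Everything else takes $O(\ell^2R^\ell)=o(M)$. The last round has code $7^e$ and $z\le1$, so the trajectory ends ready. This proves (a).

In pulse $j$, the codes at which a given instruction takes a given branch form a geometric progression with ratio $P/5$, possibly of length one. Their sum is a fixed multiple of $\chi_jM$, up to $o(M)$. Each drain goes round a fixed cycle, apart from $O(1)$ transitions.

The transition counts of the pulse are therefore $c_0\chi_jM\mathbf F^\omega+o(M)$, for fixed probability vectors $\mathbf F^\omega$ and a constant $c_0>0$ common to both copies. Since $k(\ell)\to\infty$, the pulses dominate the pass. Now (6) gives (b). □

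**Lemma 3 (From passes to limit points).** *Let $\mathbf y(\lambda)=(1-\lambda)\mathbf y^0+\lambda\mathbf y^1$. Suppose that a run eventually splits into consecutive blocks. Suppose that the block starting at iteration $t$ has length $o(t)$ and mean subproblem solution $\mathbf y(\rho_{k(\ell)})+o(1)$, where $\ell=\chi\log t+O(1)$ and $k(\cdot)$ is as in Proposition 2. Then every sequence (4) has exactly $\mathbf y(I_\rho)$ as its set of limit points.*

*Proof.* Let $\rho(s)$ be the value $\rho_{k(\ell)}$ of the block containing $s$, and zero before the first block. Then $\sum_{s<t}(\mathbf x^s-\mathbf y(\rho(s)))=o(t)$. By Lemma 1, it suffices to consider $\bar\rho_t=W_t^{-1}\sum_{s<t}w_s\rho(s)$. Its limit points lie in $I_\rho$.

For large $k$, we have $\rho(s)=\rho_k$ on an interval $[t',t'')$ with $\log t'=\ell_k/\chi+O(1)$ and $\log t''=\ell_k^2/\chi+O(1)$. Then $W_{t'}/W_{t''}\to0$, so $\bar\rho_{t''}-\rho_k\to0$. Both endpoints of $I_\rho$ are thus limit points. So are the points between them, because $\bar\rho_{t+1}-\bar\rho_t\to0$. □

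We next explain how the scheme produces (5). Suppose that a vector evolves as $\mathbf v^{t+1}=\mathbf v^t+\alpha_t(\mathbf p^{t+1}-\mathbf p^t)$, with the *positions* $\mathbf p^t$ in a finite set. If we write $\mathbf v^t=\alpha_{t-1}\mathbf p^t+\boldsymbol\xi^t$, then

$$\boldsymbol\xi^{t+1}=\boldsymbol\xi^t+(\alpha_{t-1}-\alpha_t)\mathbf p^t.\tag{9}$$

Suppose also that each transition $\sigma$ occupies $T_0$ iterations $t,\dots,t+T_0-1$, and that fixed vectors $\boldsymbol\eta_1,\boldsymbol\eta_2$ satisfy $\boldsymbol\eta_i^T(\mathbf p^t+\dots+\mathbf p^{t+T_0-1})=d_{\sigma,i}$. Define

$$\mu=1+\gamma,\qquad \delta_t=a\gamma(b+t)^{-\mu},\qquad n=\frac{b+t}{T_0},\qquad r_i=\frac{\boldsymbol\eta_i^T\boldsymbol\xi^t}{\delta_t}.\tag{10}$$

During the transition, $\alpha_{s-1}-\alpha_s=\delta_t(1+O(1/n))$. Hence

$$\mathbf r_{n+1}=(1+1/n)^\mu\big(\mathbf r_n+\mathbf d_\sigma+O(1/n)\big).$$

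This gives (5), with a fixed $C$, as long as $\|\mathbf r_n\|_\infty\le n$.

### 3.2. Two relaxed constraints

For a finite set $\Gamma\subset\mathbb R^2$, let $\Gamma(\mathbf v)$ be the set of minimizers of $\mathbf v^T\mathbf g$ over $\mathbf g\in\Gamma$. The next lemma realizes each transition by seven subgradient steps in the plane.

**Lemma 4 (Planar embedding).** *For every automaton there exist*

- *points $\mathbf p_q,\mathbf p_{\sigma,0},\dots,\mathbf p_{\sigma,7}\in\mathbb Q^2$, with $\mathbf p_{\sigma,0}=\mathbf p_q$ and $\mathbf p_{\sigma,7}=\mathbf p_{q'}$ when $\sigma$ leads from $q$ to $q'$,*
- *a finite set $\Gamma\subset\mathbb Q^2$ containing all the vectors $\mathbf g_{\sigma,k}=\mathbf p_{\sigma,k+1}-\mathbf p_{\sigma,k}$, and*
- *linearly independent vectors $\boldsymbol\eta_1,\boldsymbol\eta_2\in\mathbb Q^2$,*

*such that the following hold.*

*(a) $\Gamma(\mathbf p_{\sigma,k})=\{\mathbf g_{\sigma,k}\}$ for $1\le k\le6$. These vectors differ from one another and from all $\mathbf g_{\sigma,0}$.*

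*(b) $\Gamma(\mathbf p_q)=\{\mathbf g_{(q,+),0},\mathbf g_{(q,-),0}\}$, and $\mathbf g_{(q,-),0}-\mathbf g_{(q,+),0}$ is a positive multiple of $\boldsymbol\eta_{i(q)}$.*

*(c) $\boldsymbol\eta_i^T\sum_{k=0}^6\mathbf p_{\sigma,k}=d_{\sigma,i}$ for $i=1,2$.*

*(d) $\mathbf 0\in\operatorname{int}\operatorname{conv}\Gamma$, and some $\mathbf g_*<\mathbf 0$ satisfies $\Gamma(-\mathbf g_*)=\Gamma(\mathbf p_q-\mathbf g_*)=\{\mathbf g_*\}$ for all $q$.*

*Proof.* **A periodic orbit.** Put $\beta=\pi/7$ and

$$\bar{\mathbf p}_k=(-1)^k(\cos k\beta,\sin k\beta),\qquad \boldsymbol\tau_k=(-\sin k\beta,\cos k\beta),\qquad \bar{\mathbf g}_k=\bar{\mathbf p}_{k+1}-\bar{\mathbf p}_k.$$

The points $\bar{\mathbf p}_0,\dots,\bar{\mathbf p}_6$ are the seventh roots of unity, and $\bar{\mathbf p}_7=\bar{\mathbf p}_0$. The vector $-\bar{\mathbf g}_k$ is $\bar{\mathbf p}_k$ rotated through $\beta/2$ and multiplied by $2\cos(\beta/2)$. Every other $-\bar{\mathbf g}_j$ makes an angle of at least $3\beta/2$ with $\bar{\mathbf p}_k$. So $\bar{\mathbf g}_k$ is the unique minimizer of $\bar{\mathbf p}_k^T\bar{\mathbf g}_j$.

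We take $\mathbf p_{\sigma,k}=\bar{\mathbf p}_k+\varepsilon\mathbf p'_{\sigma,k}+\varepsilon^2\mathbf p''_{\sigma,k}$ with $\varepsilon$ small. The set $\Gamma$ will consist of seven clusters around the $\bar{\mathbf g}_k$. The origin is then interior to its convex hull, and only comparisons within a cluster need checking.

**The tests.** Number the nodes $q=1,2,\dots$ and put $\mathbf p_q=(1+10q\varepsilon)\,(1,(-1)^{i(q)}\varepsilon)$. Cluster 0 consists of

$$\mathbf g_{(0)}=\bar{\mathbf g}_0,\qquad \mathbf g_{(1)}=\bar{\mathbf g}_0+(\varepsilon^2,\varepsilon),\qquad \mathbf g_{(2)}=\bar{\mathbf g}_0+(\varepsilon^2,-\varepsilon).$$

Let the pair $(\mathbf g_{(q,+),0},\mathbf g_{(q,-),0})$ be $(\mathbf g_{(0)},\mathbf g_{(1)})$ if $i(q)=1$, and $(\mathbf g_{(2)},\mathbf g_{(0)})$ if $i(q)=2$.

The two vectors of the pair have the same product with $\mathbf p_q$. The third vector has a product larger by $2\varepsilon^2(1+10q\varepsilon)$. This gives (b), with directions $\tilde{\boldsymbol\eta}_1=(\varepsilon,1)$ and $\tilde{\boldsymbol\eta}_2=(-\varepsilon,1)$.

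Both $-\bar{\mathbf g}_0$ and $\bar{\mathbf p}_0-\bar{\mathbf g}_0$ select cluster 0 and have positive coordinates. Hence (d) holds for small $\varepsilon$, with $\mathbf g_*=\mathbf g_{(2)}$.

The terms with $k=0,1,7$ are now fixed. In particular $\mathbf p'_{\sigma,1}=(10q,j)$, where $j\in\{-1,0,1\}$ differs between the two transitions from $q$. Since $10\sin\beta>2$, the numbers $y_\sigma=\boldsymbol\tau_1^T\mathbf p'_{\sigma,1}$ are distinct.

**An interpolation problem.** We seek $\mathbf z_0,\dots,\mathbf z_7\in\mathbb R^2$ with $\sum_{k=0}^6\mathbf z_k=0$, where $\mathbf z_0,\mathbf z_1,\mathbf z_7$ and the radial increments $\bar{\mathbf p}_k^T(\mathbf z_{k+1}-\mathbf z_k)$, $1\le k\le6$, are prescribed. The unknowns are the six numbers $\phi_k=-\boldsymbol\tau_k^T(\mathbf z_{k+1}-\mathbf z_k)$. The conditions prescribe $\sum\phi_k\boldsymbol\tau_k$ and $\sum k\phi_k\boldsymbol\tau_k$.

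Both sums vanish exactly when $\sum\phi_kx^{k-1}$ is divisible by $A(x)^2$, where $A(x)=1-2x\cos\beta+x^2$. The kernel has dimension two, so the system has rank four and is always solvable.

Choose the kernel element given by $\sum\zeta_kx^{k-1}=(1-x)A(x)^2$. The corresponding homogeneous solution is $\mathbf Z_k=-\sum_{1\le j<k}\zeta_j\boldsymbol\tau_j$. Since $\sum_{j\ge1}x^j\cos j\beta=x(\cos\beta-x)/A(x)$, we obtain

$$\sum_{k=1}^6(\boldsymbol\tau_k^T\mathbf Z_k)x^{k-1}=-x(\cos\beta-x)(1-x)A(x).$$

Replacing $x$ by $-x$ in the two polynomials shows that

$$\zeta_1=1,\qquad \zeta_k\,\boldsymbol\tau_k^T\mathbf Z_k>0\quad(2\le k\le6).\tag{11}$$

**First-order terms.** For each $\sigma$, solve the interpolation problem with the given first-order data and zero radial increments. Add $\Xi y_\sigma\mathbf Z_k$ to the solution, and call the result $\mathbf p'_{\sigma,k}$. Write

$$\mathbf p'_{\sigma,k+1}-\mathbf p'_{\sigma,k}=-\phi_{\sigma,k}\boldsymbol\tau_k,\qquad y_{\sigma,k}=\boldsymbol\tau_k^T\mathbf p'_{\sigma,k}.$$

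For large $\Xi$, all $\sigma\ne\sigma'$ and $1\le k\le6$,

$$(y_{\sigma,k}-y_{\sigma',k})(\phi_{\sigma,k}-\phi_{\sigma',k})>0.\tag{12}$$

Indeed, the leading term is $\Xi(y_\sigma-y_{\sigma'})^2$ for $k=1$. For $k\ge2$ it is $\Xi^2(y_\sigma-y_{\sigma'})^2\zeta_k\boldsymbol\tau_k^T\mathbf Z_k$, which is positive by (11).

**Second-order terms.** By (12), there is a strictly convex differentiable function $\Psi_k$ with $\Psi_k'(\phi_{\sigma,k})=y_{\sigma,k}$ for all $\sigma$. Let $\mathbf p''_{\sigma,k}$ solve the interpolation problem with the given second-order data and radial increments $\Psi_k(\phi_{\sigma,k})$. For $\sigma'\ne\sigma$,

$$\mathbf p_{\sigma,k}^T(\mathbf g_{\sigma',k}-\mathbf g_{\sigma,k})=\varepsilon^2\big[\Psi_k(\phi_{\sigma',k})-\Psi_k(\phi_{\sigma,k})-y_{\sigma,k}(\phi_{\sigma',k}-\phi_{\sigma,k})\big]+O(\varepsilon^3).$$

The bracket is positive by strict convexity. Let cluster $k$ consist of the $\mathbf g_{\sigma,k}$, and fix a small rational $\varepsilon$. Then (a), (b) and (d) hold, and $\sum_{k=0}^6\mathbf p_{\sigma,k}=\mathbf 0$.

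**Rational data.** Replace $\bar{\mathbf g}_0$ in cluster 0 by a nearby rational vector, and change $\mathbf p_{\sigma,1}$ accordingly. Replace $\mathbf p_{\sigma,2},\dots,\mathbf p_{\sigma,5}$ by nearby rational points. For a small rational $\varepsilon'>0$, put $\boldsymbol\eta_i=\tilde{\boldsymbol\eta}_i/\varepsilon'$ and define $\mathbf p_{\sigma,6}$ by (c). These changes can be made arbitrarily small, so the strict inequalities persist. The equalities in (b) are unaffected. □

**Theorem 1 (One program with two relaxed constraints).** *There is a program (1) with three variables, $m=2$ and $U^*=\{(1,1)\}$ that satisfies the Slater condition and has the following property.*

*For all step lengths (3) and every target sequence $\rho$, there is a nonempty open set of starting points such that, for every run from this set, every sequence (4) has the set of limit points*

$$\{(0,0,\lambda)\mid\lambda\in I_\rho\}\subseteq X^*.$$

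*In these runs $\operatorname{dist}(\mathbf u^t,U^*)=O(\alpha_t)$, and equal weights give $\operatorname{dist}(\bar{\mathbf x}^t,X^*)=O(1/t)$. For almost every starting point in the set, all subproblems have unique solutions. For fixed rational $a,b,\gamma$, a rational point of the set can be computed from an index of $\rho$.*

*Proof.* Apply Lemma 4 to the automaton of Proposition 2. Append the third coordinate $7\omega_\sigma$ to each $\mathbf g_{\sigma,1}$, and the third coordinate 0 to the other points of $\Gamma$. Let $X$ be the convex hull of the resulting points, and consider

$$\min\{-x_1-x_2\mid x_1\le0,\ x_2\le0,\ \mathbf x\in X\}.$$

With $\mathbf v=\mathbf u-(1,1)$, we have $\theta(\mathbf u)=\min_{\mathbf g\in\Gamma}\mathbf v^T\mathbf g$. By Lemma 4(d), the Slater condition holds, $U^*=\{(1,1)\}$, and $X^*=X\cap\{x_1=x_2=0\}$.

Use (10) with $T_0=7$. Take $T$ with $(b+T)/7\ge\Lambda^{e+1}$, and also larger than a sufficiently large constant that is independent of $e$. Let $\boldsymbol\xi^T$ range over the open parallelogram $\|\mathbf r-(K7^e,0)\|_\infty<1$, and put

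$$\mathbf v^0=\alpha_{T-1}\mathbf p_{q_0}+\boldsymbol\xi^T-(\alpha_0+\dots+\alpha_{T-1})\mathbf g_*.$$

For $t<T$, induction gives

$$\mathbf v^t=\alpha_{T-1}\big(\mathbf p_{q_0}-\mathbf g_*+\boldsymbol\xi^T/\alpha_{T-1}\big)-(\alpha_t+\dots+\alpha_{T-2})\mathbf g_*.$$

Indeed, $\boldsymbol\xi^T/\alpha_{T-1}=O(T^{-1/2})$, so Lemma 4(d) shows that this vector selects $\mathbf g_*$. Since $\mathbf g_*<\mathbf 0$, the projection is inactive. Hence $\mathbf v^T=\alpha_{T-1}\mathbf p_{q_0}+\boldsymbol\xi^T$.

As long as the registers are $O(\sqrt n)$, we have $\|\boldsymbol\xi^t\|=O(\alpha_tt^{-1/2})$. The projection is then inactive, and $\Gamma(\mathbf v^t)\subseteq\Gamma(\mathbf p^t)$. By Lemma 4(b), the sign of $r_{i(q)}$ selects the transition at $\mathbf p_q$. By Lemma 4(a), the next six iterations complete that transition. Lemma 4(c) and (9) give (5). By induction and Proposition 2(a), the run consists of consecutive passes from iteration $T$ on.

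The seven subproblem solutions of a transition sum to $(\mathbf p_{q'}-\mathbf p_q,\,7\omega_\sigma)$. So Lemma 3 applies with $\mathbf y^\omega=(0,0,\omega)$.

We have $\mathbf v^t=O(\alpha_t)$, and the sums $\sum_{s<t}\mathbf h(\mathbf x^s)$ are bounded. Hoffman's error bound for linear systems [11] gives the rate $O(1/t)$. The differences $\mathbf u^t-\mathbf u^0$ lie in a countable set, so ties occur only for starting points on countably many lines. Finally, $T$ and the parallelogram can be computed from $e$. □

By Proposition 1, two is the least number of relaxed constraints for which this can happen with a unique positive dual solution and without ties.

### 3.3. Every starting point

Theorem 1 leaves open whether a well-chosen or random starting point could avoid the phenomenon. We exclude this by using the projection in (2) to erase the initial state.

**Theorem 2 (The same behaviour in every run).** *From an index of a target sequence $\rho$ one can compute a program (1) with eight variables, $m=7$ and $f\equiv0$ that satisfies the Slater condition and has the following property.*

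*There are $\mathbf y^0,\mathbf y^1\in X^*$, with last coordinates 0 and 1, such that for every $\mathbf u^0\ge\mathbf 0$, all step lengths (3) and every run, every sequence (4) has the set of limit points*

$$\{(1-\lambda)\mathbf y^0+\lambda\mathbf y^1\mid\lambda\in I_\rho\}.$$

*Proof.* **Stations.** We refine the automaton of Proposition 2 to a bipartite directed graph. Its vertices are called *stations* and its arcs *moves*. Each station $s$ has a position $\mathbf p_s\in\mathbb N^3$.

Put $\boldsymbol\eta_i=\mathbf e_i-\mathbf e_3$, and let $\bar{\mathbf p}$ be a large integer multiple of $(1,1,1)$. Each node $q$ is an even station with position $\bar{\mathbf p}$. A transition $\sigma=(q,\pm)$ becomes four moves, through three new stations with positions

$$\bar{\mathbf p}\mp\boldsymbol\eta_{i(q)},\qquad \bar{\mathbf p}\pm\boldsymbol\eta_{i(q)},\qquad \bar{\mathbf p}+(\mathbf d_\sigma,0).$$

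The four positions of the transition sum to $4\bar{\mathbf p}+(\mathbf d_\sigma,0)$, as required for (10) with $T_0=4$.

Redirect the transitions that enter $q_0$ to a new even station, *stop*, and add the moves

$$\textit{stop}\to o_1\to o_0\to\textit{load}\to q_0.$$

The stations $o_0$ and $o_1$ have position $\mathbf 0$, and *load* has position $K7^e\mathbf e_1$. Choose an integer $\Theta$ such that all positions defined so far have $\ell^1$-norm below $\Theta/2$. Give *stop* the position $3\Theta\mathbf e_3$. Let $G$ be the largest value of $\|\mathbf p_{s'}-\mathbf p_s\|_1$ over the moves $s\to s'$.

**The program.** Split $\mathbb R^4$ into an even block (block 0) and an odd block (block 1), each of two coordinates. Give the stations distinct rational unit vectors $\boldsymbol\pi_s\in\mathbb R^4$. Each is supported on the block of its parity, where both entries are at least $1/2$. Choose $\varepsilon>0$ with $\boldsymbol\pi_s^T\boldsymbol\pi_{s'}\le1-\varepsilon$ for $s\ne s'$.

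Take an integer $L>\max\{4G/\varepsilon,\ 8\Theta+2G+28\}$, and put $H=L\Theta$. Define the following *columns* in $\mathbb R^4\times\mathbb R^3$:

$$\text{move }s\to s':\quad(\boldsymbol\pi_{s'}-H\boldsymbol\pi_s,\ \mathbf p_{s'}-\mathbf p_s),$$

$$\text{reset of block }j:\quad(\boldsymbol\pi_{o_{1-j}}-7\cdot\mathbf 1_j,\ (-L,-L,-L)),\qquad j=0,1.$$

Here $\mathbf 1_j$ is the indicator vector of block $j$. Each column has a *source block*, in which both entries are at most $-7$.

Append the eighth coordinate $\omega_\sigma$ to the four moves of each transition $\sigma$, and 0 to the other columns. Let $X$ be the convex hull of these points, and let $\mathbf h(\mathbf x)=(x_1,\dots,x_7)$. The mean of the two resets is a Slater point.

Write $\mathbf u=(\mathbf z,\mathbf v)\in\mathbb R^4\times\mathbb R^3$. A run selects a column whose product with $\mathbf u^t$ is least. We consider only iterations late enough that $\alpha_{t-1}\le2\alpha_t$.

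**The run reaches a station.** Say that the run is *at* $s$ if $\mathbf z^t=\alpha_{t-1}\boldsymbol\pi_s$. Call an iteration *full* if its source block is zero afterwards.

An iteration increases $\|\mathbf z\|_1$ by at most $2\alpha_t$. One that is not full decreases it by at least $5\alpha_t$. Unless both are full, iterations $t$ and $t+1$ together therefore decrease it by at least $\alpha_{t+1}$. Since $\sum\alpha_t=\infty$, two consecutive full iterations occur.

After the first of them, exactly one block is nonzero. The reset of that block has a product below $-L\|\mathbf v\|_1$. Every column with the other source block has a product of at least $-L\|\mathbf v\|_1$. So the second iteration erases the nonzero block, and the run is then at a station.

**The choice at a station.** Suppose that the run is at $s$, and put $\varrho=\|\mathbf v^t\|_1/\alpha_{t-1}$. After division by $\alpha_{t-1}$, the products are as follows.

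| Column | Product |
|---|---|
| a move from $s$ | within $G\varrho$ of $-H$ |
| any other move | at least $-(1-\varepsilon)H-G\varrho$ |
| the reset of the block of $s$ | in $[-14-L\varrho,\,-7-L\varrho]$ |
| the other reset | at least $-L\varrho$ |

By the choice of $L$:

1. If $\varrho\ge2\Theta$, the reset of the block of $s$ is selected.
2. If $\varrho\le2\Theta$, that reset or a move from $s$ is selected.
3. If $\varrho\le\Theta/2$, a move from $s$ is selected.

In every case the run is at a station again in the next iteration.

**The registers are erased.** Since $\sum\alpha_t=\infty$, repeated resets bring $\varrho$ below $2\Theta$. From then on $\varrho\le4\Theta+G\le L/2$. Indeed, a move is selected only when $\varrho<2\Theta$, and a reset with $\varrho\le L/2$ sets $\mathbf v$ to zero.

We show that resets occur infinitely often. Suppose that only moves occur from some iteration on. Let $p_{\min}$ be the least third coordinate among the positions then visited, and put $\zeta^t=v_3^t-\alpha_{t-1}(p_3^t-p_{\min})$. Projection can only increase $v_3$, so

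$$\zeta^{t+1}\ge\zeta^t+(\alpha_{t-1}-\alpha_t)(p_3^t-p_{\min}).$$

We have $\zeta^t\ge0$ when $p_{\min}$ is attained, and the third coordinate is not constant on any cycle of stations. Hence $v_3^t\ge\zeta^t$ is eventually bounded below by a positive number. Then $\varrho\to\infty$, contradicting case 1.

**The passes.** Consider a sufficiently late reset. It leaves the run at $o_0$ or $o_1$ with $\mathbf v=\boldsymbol\xi=\mathbf 0$.

By (9), $\boldsymbol\xi^t$ stays nonnegative during the moves that follow, so the projection does not affect $\mathbf v$. Also $\|\boldsymbol\xi^t\|=o(\alpha_t)$ during any $O(\sqrt t\log t)$ such moves. Case 3 therefore applies to them, unless the run is at *stop*.

The run reaches $q_0$ through *load* with $\mathbf r=(K7^e+o(1),0)$, so it is ready. At a node $q$, the products of the two moves equal a common term $\mp\boldsymbol\eta_{i(q)}^T\boldsymbol\xi^t$, so the sign of $r_{i(q)}$ selects the transition. By Proposition 2(a), the run performs a pass and arrives at *stop*. There $\varrho\ge3\Theta$, so a reset follows and the argument repeats.

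Let $\mathbf y^\omega$ be the $\mathbf F^\omega$-weighted average, over the transitions, of the mean of their four points in $X$. Lemma 3 gives the asserted limit points. The last coordinate of $\mathbf y^\omega$ is $\omega$. The columns along a cycle of stations sum to $((1-H)\sum\boldsymbol\pi_s,\ \mathbf 0)\le\mathbf 0$. Hence $\mathbf y^\omega$ is feasible, and therefore optimal. □

### 3.4. Attainable limits and the convergence problem

**Corollary 1 (Programs on which all runs agree).** *Among the programs of Theorem 2, there is one on which all ergodic sequences of all runs converge to the same noncomputable point. There is another on which none of them converges.*

*Proof.* For the first, take a target sequence with a noncomputable limit. For the second, take $\rho=(0,1,0,1,\dots)$. □

In the next two results, fix rational $a,b,\gamma,b',\kappa$ and break ties lexicographically. For a rational starting point, all iterates and averages are then real algebraic and can be computed exactly.

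**Corollary 2 (The attainable limits).** *Consider the program of Theorem 1, and let $\lambda\in[0,1]$. The point $(0,0,\lambda)$ is the limit of $\{\bar{\mathbf x}^t\}$ for some rational starting point if and only if $\lambda$ is limit-computable.*

*Proof.* Sufficiency is Theorem 1. For necessity, approximate $\bar x_3^t$ by a rational within $1/t$ and project it onto $[0,1]$. This gives a target sequence with limit $\lambda$. □

**Corollary 3 (Complexity of convergence).** *Deciding whether $\{\bar{\mathbf x}^t\}$ converges is $\Pi^0_3$-complete in each of the following settings:*

*(a) the program is that of Theorem 1, and the input is a rational $\mathbf u^0$;*

*(b) $\mathbf u^0=\mathbf 0$, and the input is a program (1) with eight variables and $m=7$.*

*Proof.* The Cauchy condition is $\Pi^0_3$.

Conversely, let $\mathcal A$ be a $\Pi^0_3$ set. Finiteness of computably enumerable sets is $\Sigma^0_2$-complete [17]. So there are uniformly computably enumerable sets $V_{x,i}$ such that $x\in\mathcal A$ exactly when $V_{x,i}$ is finite for every $i$.

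Enumerate the pairs $(i,s)$. For the $k$th pair, put $\rho_{2k}=2^{-i}$ if a new element enters $V_{x,i}$ at stage $s$. Let all other terms be zero. This target sequence converges exactly when $x\in\mathcal A$. Now apply Theorem 1 or Theorem 2. □

In particular, the convergence problem remains undecidable even with an oracle for the halting problem.

## 4. Application to traffic equilibrium assignment under road pricing

In the model of [9, Section 4], arc $a$ has a travel time function $c_a$, and a toll $\tau_a$ is charged when its flow exceeds a breakpoint $\varphi_a$. Let $y_a^t$ be the flow on arc $a$ when all demand uses shortest routes for the costs $\mathbf u^t$. The dual scheme is

$$u_a^{t+1}=\max\{u_a^t+\alpha_t(y_a^t-f_a(u_a^t)),\ c_a(0)\}.\tag{13}$$

We need only one property of $f_a$, namely that $f_a(u)=\varphi_a$ for $c_a(\varphi_a)\le u\le c_a(\varphi_a)+\tau_a$ [9, (36)]. The equilibrium arc flows are unique, but the route flows need not be.

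**Theorem 3 (Limits of averaged route flows).** *There is a network with fixed rational demands, affine travel times and breakpoints, a fixed set $\mathcal R$ of routes, and a fixed tie-breaking rule, with the following property.*

*For all step lengths (3) and every target sequence $\rho$, there are a common integer toll and a rational starting point for (13) such that, with any weights (4), the share of the averaged route flow on $\mathcal R$ has the set of limit points $\{\lambda/7\mid\lambda\in I_\rho\}$.*

*Proof.* Take $\Gamma$ from the proof of Theorem 1, and a positive integer $S$ with $S\Gamma\subset\mathbb Z^2$. Write

$$S\operatorname{conv}\Gamma=\{\mathbf g\mid\boldsymbol\beta+\mathbf M\mathbf g\ge\mathbf 0\},$$

where $\mathbf M$ is an integer matrix with rows $\mathbf m_1,\dots,\mathbf m_I$ and $\boldsymbol\beta$ is a positive integer vector. By adding redundant inequalities, make the list of rows invariant under rotation through a right angle. Then $\mathbf M^T\mathbf 1=\mathbf 0$, and $\mathbf M^T\mathbf M$ is a positive multiple of the identity.

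The nonnegative vectors in $\boldsymbol\beta+\mathbf M\mathbb Z^2$ correspond to the integer points of the polygon. They all have norm $\|\boldsymbol\beta\|_1$.

A finitely generated abelian group is residually finite. So there is a finite quotient $\mathcal G$ of $\mathbb Z^I/\mathbf M\mathbb Z^2$ in which no other $\boldsymbol\nu\in\mathbb N^I$ with $\|\boldsymbol\nu\|_1\le2\|\boldsymbol\beta\|_1$ is congruent to $\boldsymbol\beta$.

The nodes of the network are the pairs $(x,i)$ with $x\in\mathcal G$ and $1\le i\le I$. There are arcs $(x,i)\to(x+\mathbf e_i,i)$ of *type* $i$, and *connectors* $(x,i)\to(x,i+1)$. For each $x$, there is a demand $1/S$ from $(x,1)$ to $(x+\boldsymbol\beta,I)$.

A walk between these two nodes is determined by its numbers of arcs of each type, which form a vector $\boldsymbol\nu$ congruent to $\boldsymbol\beta$. We break ties lexicographically in $\boldsymbol\nu$. If all demand uses the same $\boldsymbol\nu$, then each arc of type $i$ carries $\nu_i/S$ and each connector carries $1/S$. Set $\varphi_a=\beta_i/S$ and $\varphi_a=1/S$, respectively, and let $c_a(f)=1+f/\varphi_a$.

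Take a rational starting point $\mathbf v^0$ from the proof of Theorem 1. The runs from it are uniformly bounded. Choose an integer $\bar u\ge3$ with $|\mathbf m_i^T\mathbf v^t|\le\bar u/3$ for all of them, and let every toll be $2\bar u$.

Suppose that arcs of type $i$ cost $\bar u+\mathbf m_i^T\mathbf v^t$ and that connectors cost $\bar u$. For $t=0$, this defines the starting point. All costs lie in $[2\bar u/3,4\bar u/3]$. Hence $f_a(u_a^t)=\varphi_a$, and no walk with $\|\boldsymbol\nu\|_1>2\|\boldsymbol\beta\|_1$ is shortest.

The cost of $\boldsymbol\nu=\boldsymbol\beta+\mathbf M\mathbf g$ is a constant plus a positive multiple of $\mathbf g^T\mathbf v^t$. The tie-breaking rule selects a vertex of the polygon. All demand therefore uses $\boldsymbol\nu=\boldsymbol\beta+S\mathbf M\mathbf g^t$, with $\mathbf g^t\in\Gamma(\mathbf v^t)$. These walks are simple, since they are shortest and the costs are positive.

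The update (13) adds $\alpha_t\mathbf m_i^T\mathbf g^t$ to the cost of each arc of type $i$ and leaves the connectors unchanged. So the costs keep their form, with $\mathbf v^{t+1}=\mathbf v^t+\alpha_t\mathbf g^t$. This is a run of Theorem 1.

Let $\mathcal R$ consist of the routes corresponding to the vectors $\mathbf g_{\sigma,1}$ with $\omega_\sigma=1$. Their averaged share is $\bar x_3^t/7$. □

## 5. Conclusions and further research

For the step lengths (3) and the weights (4), convergence to the solution set cannot be strengthened to convergence to a point by any choice of starting point, step parameters or extreme subproblem solutions. When the averages of a computable run do converge, their limit is limit-computable. Corollary 2 shows that every limit-computable number in $[0,1]$ occurs as a coordinate, already with two relaxed constraints. None of this affects the use of averages as nearly feasible and nearly optimal solutions: in Theorem 1 the distance to the solution set is $O(1/t)$ for equal weights.

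The programs have very many vertices and rely on exact linear relations among their data. We claim no robustness to rounding or to perturbations of the data. Theorem 2 has a zero objective and a zero dual solution, and Theorem 3 uses a symmetric starting point. We do not know the least number of relaxed constraints in Theorem 2, or whether it holds with a strictly positive dual solution.
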